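\documentclass[11pt,leqno]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\vrad}{vrad}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\eps}{\varepsilon}

\begin{document}
\small

\title{\bf Exact asymptotics for affine quermassintegrals of random polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize Let $K_N$ be the absolute convex hull of $N$ independent uniform points in a centered convex body $K\subset\R^n$. Chasapis and Skarmogiannis showed that for $n^2\ls N\ls e^{\sqrt n}$ its normalized affine quermassintegrals satisfy $\Phi_{[k]}(K_N)\ls C\sqrt{n/k}$ with high probability. We compute these quantities up to a factor $1+o(1)$. If $N/n\to\infty$ and $\log N=o(n/\log n)$, then with high probability
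$$\Phi_{[k]}(K_N)=(1+o(1))\,\Theta_k\,\Phi_{[k]}(B_2^n)\qquad\text{for all }1\ls k\ls n,$$
where $\Theta_k$ is an explicit function of $n$, $N$ and $k$ alone. It equals $\sqrt{\log(N/k)/\log(N/n)}$ for $k\gr\log^2n$; when $N=n^a$, $a>1$, it has a phase transition at a critical multiple of $\log n$. In our range of $N$, the bound $C\sqrt{n/k}$ holds exactly when $\log(N/n)\gtrsim\min\{k,\log(n/k)\}$, and the best constant for $N\gr n^2$ is $\sqrt2+o(1)$. For $n/\log n\ll\log N\ls n$ the bound fails for some $K$ and $k$.
\end{abstract}

\section{Introduction}

The \textit{affine quermassintegrals}, defined by Lutwak in \cite{Lu1}, are the means of order $-n$ of the volumes of the projections of a convex body $K$ in $\R^n$. We use the normalization of Dafnis and Paouris \cite{DP}:
$$\Phi_{[k]}(K):=\vol_n(K)^{-\frac1n}\Big(\int_{G_{n,k}}\vol_k(P_FK)^{-n}\,d\nu_{n,k}(F)\Big)^{-\frac1{kn}},\qquad 1\ls k\ls n.$$
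Here $P_F$ is the orthogonal projection onto $F$, and $\nu_{n,k}$ is the invariant probability measure on the Grassmannian $G_{n,k}$. By a theorem of Grinberg \cite{Gr}, $\Phi_{[k]}$ is an affine invariant. Write $\omega_k$ for the volume of the Euclidean ball $B_2^k$. Since $\sqrt k\,\omega_k^{1/k}$ increases from $2$ to $\sqrt{2\pi e}$, the number $\Phi_{[k]}(B_2^n)=\omega_k^{1/k}/\omega_n^{1/n}$ lies between $c\sqrt{n/k}$ and $\sqrt{n/k}$, and is asymptotic to $\sqrt{n/k}$ as $k\to\infty$.

The minimum of $\Phi_{[k]}$ is known. Paouris and Pivovarov \cite{PPi} found its order, and E.~Milman and Yehudayoff \cite{MY} then proved the inequality conjectured in \cite{Lu2}:
\begin{equation}\label{eq:MY}
\Phi_{[k]}(K)\gr\Phi_{[k]}(B_2^n).
\end{equation}
In the other direction, Dafnis and Paouris asked whether
\begin{equation}\label{eq:DP}
\Phi_{[k]}(K)\ls C\sqrt{n/k},
\end{equation}
and proved this with an extra factor $\log n$. The optimal mean width estimates of Bizeul \cite{Bi} and of Paouris and Pathak \cite{PPa} reduce the factor to $\sqrt{\log n}$. Combined with H\"older's inequality, \cite[Theorem~1.3]{PPa} reduces it to $\sqrt{\log(en/k)}$.

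Our subject is the random polytope
$$K_N:=\conv\{\pm x_1,\ldots,\pm x_N\},$$
where $x_1,\ldots,x_N$ are independent and uniformly distributed in a centered convex body $K$. The main result of \cite{CS} is the following.

\begin{theorem}[Chasapis--Skarmogiannis]\label{th:CS}
If $n^2\ls N\ls e^{\sqrt n}$ and $1\ls k\ls n$, then $\Phi_{[k]}(K_N)\ls C\sqrt{n/k}$ with probability greater than $1-2/N$.
\end{theorem}

Its proof bounds $\Phi_{[k]}(K_N)$ through the ratio of the mean width to the volume radius of $K_N$, using the estimates of Dafnis, Giannopoulos and Tsolomitis \cite{DGT,DGT2}. These estimates were extended to larger $N$, with logarithmic losses, in \cite{GHT}. Together with \eqref{eq:MY}, Theorem~\ref{th:CS} determines $\Phi_{[k]}(K_N)$ up to unspecified constants.

We determine it up to a factor that tends to $1$, in a range of $N$ which is wider at both ends. For $1\ls k\ls n<N$, let $y>1$ be the solution of
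$$y-1-\log y=\frac2k\log\frac Nn,$$
and define $\Theta_k=\Theta_k(n,N)>0$ by
\begin{equation}\label{eq:Theta}
\Theta_k^2:=\begin{cases}\dfrac{\log(N/k)}{\log(N/n)}&\text{if }y\gr(n/k)^{2/k},\\[3mm]
\dfrac{y\,\big(1-(k/n)^{2/k}\big)}{y-1-\log y}&\text{if }y<(n/k)^{2/k}.\end{cases}
\end{equation}

\begin{theorem}\label{th:main}
For every $\eps\in(0,1)$ there exists $A=A(\eps)>1$ with the following property. Let $K$ be a centered convex body in $\R^n$, $n\gr2$, and let
\begin{equation}\label{eq:range}
An\ls N\ls\exp\Big(\frac{n}{A\log n}\Big).
\end{equation}
Then, with probability greater than $1-N^{-2}$,
$$(1-\eps)\,\Theta_k\ls\frac{\Phi_{[k]}(K_N)}{\Phi_{[k]}(B_2^n)}\ls(1+\eps)\,\Theta_k\qquad\text{for all }1\ls k\ls n.$$
\end{theorem}

The answer does not depend on $K$. For example, fix $a>1$ and $\kappa>0$, and let $N\sim n^a$ and $k\sim\kappa\log n$. The ratio in Theorem~\ref{th:main} converges in probability to $\sqrt{a/(a-1)}$ if $\kappa(e^{2/\kappa}-1)\ls2a$. For smaller $\kappa$ it converges to
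$$\Big(\frac{\kappa y(1-e^{-2/\kappa})}{2(a-1)}\Big)^{1/2},\qquad\text{where }\ y-1-\log y=\frac{2(a-1)}{\kappa},\quad y>1,$$
and this tends to $1$ as $\kappa\to0$. The second branch of \eqref{eq:Theta} reflects the exponent $-n$ in the definition of $\Phi_{[k]}$. As the proof will show, this value comes from rare subspaces, on which none of the points $x_i$ has a long projection.

We can now say when \eqref{eq:DP} holds for $K_N$, and with which constant.

\begin{corollary}\label{cor}
Let $K$ be a centered convex body in $\R^n$, let $\eps\ls1/2$, and assume \eqref{eq:range}. With probability greater than $1-N^{-2}$, for all $1\ls k\ls n$:
\begin{itemize}
\item[\rm(a)] $\displaystyle\Phi_{[k]}(K_N)\asymp\sqrt{n/k}\,\Big(1+\frac{\min\{k,\log(n/k)\}}{\log(N/n)}\Big)^{1/2}$;
\item[\rm(b)] if also $N\gr n^2$, then $\Phi_{[k]}(K_N)\ls(1+\eps)\sqrt2\,\sqrt{n/k}$.
\end{itemize}
The constant $\sqrt2$ is attained asymptotically for $N=n^2$ and $k=\lceil\log^2n\rceil$.
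\end{corollary}

Thus the exponent $2$ in Theorem~\ref{th:CS} may be lowered to any fixed $a>1$, with a constant depending on $a$. On the other hand, the case $N=\lceil An\rceil$ shows that \eqref{eq:DP} cannot hold for all convex bodies.

The second model of \cite{CS} is the absolute convex hull $M_N$ of $N$ independent points distributed according to the cone measure on the boundary of $K$. It obeys the same law.

\begin{theorem}\label{th:cone}
Theorem~\ref{th:main} and Corollary~\ref{cor} remain true with $M_N$ in place of $K_N$.
\end{theorem}

Finally, the order $n/\log n$ in \eqref{eq:range} cannot be increased, even if one only asks for the conclusion of Theorem~\ref{th:CS}.

\begin{theorem}\label{th:sharp}
Let $n$ be large enough and $k=\lceil\log^2n\rceil$. There is a symmetric convex body $K$ in $\R^n$ such that, for every $n^2\ls N\ls e^n$, with probability greater than $1-N^{-2}$,
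$$\Phi_{[k]}(K_N)\gr c\,\sqrt{\frac{\log N\,\log n}{n}}\;\sqrt{n/k}.$$
\end{theorem}

Most of the work goes into the lower bound in Theorem~\ref{th:main}. We add the points one at a time, and count how often the projection of a new point falls outside an illumination body of the current hull (Section~\ref{sec:ill}). For small $k$ this requires sharp lower bounds for the tails of all $k$-dimensional marginals of $K$, including the atypical ones. We deduce them from a property of typical subspaces, by a Blaschke--Santal\'o inequality on the Grassmannian (Section~\ref{sec:marg}). The lower bound is completed in Section~\ref{sec:lower}, and the upper bound is proved in Section~\ref{sec:upper}. Section~\ref{sec:last} contains the proofs of Theorems~\ref{th:cone} and~\ref{th:sharp}.

\section{Notation and background on log-concave measures}

We denote by $|x|$ the Euclidean norm, by $\sigma$ the uniform probability measure on the sphere, by $\gamma_d$ the standard Gaussian measure on $\R^d$ and its density, and by $G$ a standard Gaussian vector. The letters $c,C,c_0,\ldots$ stand for positive absolute constants, and $\lesssim$, $\asymp$ hide such constants. In the proofs, $\eps$ is smaller than a suitable absolute constant. Our general references are \cite{Sch} and \cite{BGVV}.

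A convex body $L$ in $\R^d$ has support function $h_L$, mean width $w(L)=\int h_L\,d\sigma$ and volume radius $\vrad(L)=(\vol_d(L)/\omega_d)^{1/d}$. For $L\subset\R^n$ put
$$\Psi_k(L):=\Big(\int_{G_{n,k}}\vrad(P_FL)^{-kn}\,d\nu_{n,k}(F)\Big)^{-\frac1{kn}}.$$
This functional is monotone and $1$-homogeneous. By \eqref{eq:MY} and the inequalities of H\"older and Urysohn,
\begin{equation}\label{eq:Psi}
\frac{\Phi_{[k]}(L)}{\Phi_{[k]}(B_2^n)}=\frac{\Psi_k(L)}{\Psi_n(L)}\qquad\text{and}\qquad\vrad(L)=\Psi_n(L)\ls\Psi_k(L)\ls w(L).
\end{equation}

All our log-concave measures are probability measures with compactly supported densities. We call such a measure \textit{isotropic} if it is centered and has identity covariance matrix. By linear invariance, we assume that the uniform measure $\lambda$ on $K$ is isotropic. Its marginal $\lambda_F$ on a subspace $F$ is again isotropic and log-concave.

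We use three classical facts about a log-concave vector $X$. A closed half-space containing $\E X$ has probability at least $1/e$ (Gr\"unbaum). An isotropic log-concave density on $\R$ is at most $1$. For a seminorm $f$ and $1\ls p\ls p'$ we have $\|f(X)\|_{p'}\ls C(p'/p)\|f(X)\|_p$ (Borell). The deeper results that we need are gathered in the next statement.

\begin{theorem}\label{th:known}
Let $X$ be an isotropic log-concave vector in $\R^d$ with density $f$.
\begin{itemize}
\item[\rm(a)] {\rm(Klartag--Lehec \cite{KL1})} $f\ls C^d$.
\item[\rm(b)] {\rm(Klartag--Lehec \cite[Theorem 1.1, Corollary 1.3]{KL2})} $\Var|X|^2\ls Cd$, and $\Prob(||X|-\sqrt d|\gr t)\ls Ce^{-c\sqrt t}$ for $t>0$.
\item[\rm(c)] {\rm(Paouris \cite{Pa})} $\Prob(|X|\gr Ct)\ls e^{-t}$ for $t\gr\sqrt d$.
\item[\rm(d)] {\rm(Bobkov--Madiman \cite[Theorem 1.2]{BM})} $\Prob(|\log f(X)-\E\log f(X)|\gr\delta d)\ls3e^{-\delta^2d/16}$ for $0\ls\delta\ls2$.
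\item[\rm(e)] {\rm(Klartag \cite{K2})} The Poincar\'e constant of $X$ is at most $C\log(d+1)$.
\item[\rm(f)] {\rm(Bizeul \cite[Theorem 1.1]{Bi})} If $X$ is uniform in a convex body $L$, then $\E h_L(G)\ls Cd\sqrt{\log(d+1)}$.
\end{itemize}
\end{theorem}

Let $Z_p$ be the body with support function $\xi\mapsto\|\langle\cdot,\xi\rangle\|_{L^p(\lambda)}$. Then $Z_2=B_2^n$, and $Z_p\supseteq c(p/n)K$ for $1\ls p\ls n$. We need two facts from \cite{DGT}; for these formulations see \cite[Section 3 and Theorem 4.4]{CS}.
\begin{enumerate}
\item[({\bf P1})] If $N\gr Cn$ and $1\ls p\ls c\log(N/n)$, then $K_N\supseteq c_0Z_p$ with probability at least $1-e^{-c\sqrt N}$.
\item[({\bf P2})] If $Cn\ls N\ls e^n$, then $\vrad(K_N)\ls C\sqrt{\log N}$ with probability at least $1-\frac1{4N^2}$.
\end{enumerate}

For a given $k$ we write
$$I(u):=\tfrac k2(u-1-\log u),\qquad u>0.$$
For $G$ in $\R^k$, Chernoff's inequality bounds $\Prob(|G|^2\gr ku)$ by $e^{-I(u)}$ if $u\gr1$, and $\Prob(|G|^2\ls ku)$ by $e^{-I(u)}$ if $u\ls1$. Among sets of given volume, the centered ball has the largest Gaussian measure. By Royen's correlation inequality \cite{Ro}, $\gamma_d(L\cap L')\gr\gamma_d(L)\gamma_d(L')$ for closed symmetric convex sets $L,L'$. The letter $H$ always denotes a $k\times n$ matrix with independent standard Gaussian entries. Its row space has law $\nu_{n,k}$, and its smallest singular value satisfies (see \cite[Theorem II.13]{DS})
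\begin{equation}\label{eq:smin}
\Prob\big(s_{\min}(H)\ls(1-\eps)\sqrt n\big)\ls e^{-\eps^2n/8}\qquad\text{if }k\ls\eps^2n/4.
\end{equation}

It is convenient to have a variational form of \eqref{eq:Theta}. Put $q_k=\log(N/k)$ and $q=q_n$, so that $I(y)=q$, and let
\begin{equation}\label{eq:rho}
g(u):=ku\big(1-e^{-2(q_k-I(u))/k}\big)=k\big(u-e^{u-1-2q_k/k}\big),\qquad\rho_k^2:=\max_{1\ls u\ls y}g(u).
\end{equation}
The concave function $g$ attains its global maximum $2q_k$ at $u_*=1+2q_k/k$. We have $y-u_*=\log y-\frac2k\log\frac nk$ and $g(y)=ky(1-(k/n)^{2/k})$. Therefore
\begin{equation}\label{eq:rho-Theta}
\rho_n^2=2q\qquad\text{and}\qquad\Theta_k=\rho_k/\rho_n.
\end{equation}
If $y<u_*$ then $g(y)>k(y-1)\gr2q$. Also $g(u)\ls ug(1)$. Hence
\begin{equation}\label{eq:rho-bounds}
\max\{2q,g(1)\}\ls\rho_k^2\ls\min\{2q_k,\,yg(1)\},\qquad g(1)=k(1-e^{-2q_k/k})\ls k.
\end{equation}
If $k\gr\log^2n\gr4$, then $I((n/k)^{2/k})\ls2\log^2(n/k)/k\ls2$. So
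\begin{equation}\label{eq:rho-large}
\rho_k^2=2q_k\qquad\text{if }k\gr\log^2n\gr4\text{ and }q\gr2.
\end{equation}
We shall prove that $\Psi_k(K_N)$ is close to $\rho_k$ for every $k$.

\section{Covariance matrices and illumination bodies}\label{sec:ill}

Write $D(\mu'\|\mu)=\int\log\frac{d\mu'}{d\mu}\,d\mu'$ for the relative entropy. Our first lemma says that it is expensive to shrink the covariance of a log-concave measure in many directions. The idea of controlling the derivative of $\log\det\Cov$ by the thin-shell inequality is due to Eldan and Klartag \cite{EK}.

\begin{lemma}\label{lem:cov}
Let $\mu$ be isotropic and log-concave on $\R^d$, and let $\mu'$ be a probability measure with $D=D(\mu'\|\mu)<\infty$. Let $\alpha_1\ls\cdots\ls\alpha_d$ be the eigenvalues of $\Cov(\mu')$.
\begin{itemize}
\item[\rm(a)] $\alpha_j\gr1-C(D/j)^{1/3}$ for every $j$.
\item[\rm(b)] For every $\eps>0$ there is $\eta=\eta(\eps)>0$ such that $D\ls\eta d$ implies $(\det\Cov(\mu'))^{1/d}\gr1-\eps$.
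\end{itemize}
\end{lemma}

\begin{proof}
Let $E$ be spanned by the first $j$ eigenvectors. Relative entropy does not increase when both measures are pushed forward by the same map.

(a) Let $\nu$ and $\nu'$ be the images of $\mu\otimes\mu$ and $\mu'\otimes\mu'$ under $(x,x')\mapsto P_E(x-x')/\sqrt2$. Then $\nu$ is even, isotropic and log-concave on $E$, $D(\nu'\|\nu)\ls2D$, and $\int|x|^2d\nu'\ls j\alpha_j$. For $s\gr0$ put $\phi(s)=\log\int e^{-s|x|^2}d\nu$, and let $\Sigma_s$ be the covariance matrix of the even log-concave measure $\nu_s=e^{-s|x|^2-\phi(s)}\nu$. Then $-\phi'(s)=\tr\Sigma_s$ and $\phi''(s)=\Var_{\nu_s}|x|^2$, so $\int_0^\infty\phi''\ls j$. By the Cauchy--Schwarz inequality and Theorem~\ref{th:known}(b),
$$\frac{d}{ds}\log\det\Sigma_s=-\Cov_{\nu_s}\big(|\Sigma_s^{-1/2}x|^2,|x|^2\big)\gr-C\sqrt{j\phi''(s)}.$$
Integration gives $\log\det\Sigma_s\gr-Cj\sqrt s$. Hence $\tr\Sigma_s\gr j+\log\det\Sigma_s\gr j(1-C\sqrt s)$, and so $\phi(s)\ls-sj(1-C\sqrt s)$. Since $D(\nu'\|\nu_s)\gr0$,
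$$2D\gr-s\int|x|^2d\nu'-\phi(s)\gr sj(1-C\sqrt s-\alpha_j).$$
We may assume $D>0$, and we take $s=(D/j)^{2/3}$.

(b) By Theorem~\ref{th:known}(a), the marginal of $\mu'$ on $E$ has differential entropy at least $-D-Cj$. This entropy is at most that of a Gaussian with the same covariance, so $\sum_{i\ls j}\log\alpha_i\gr-2D-C'j$. Use this for $j=\lfloor\sqrt\eta\,d\rfloor$, and use (a) for the remaining eigenvalues. For small $\eta$ we get $\sum_{i\ls d}\log\alpha_i\gr-C\eta^{1/6}d$.
\end{proof}

For a log-concave measure $\mu$, let $T_p(\mu)$ be the set of points $z$ such that every closed half-space containing $z$ has measure at least $e^{-p}$. This set is compact and convex. We estimate its volume through the Jacobian of a barycenter map, as in Klartag's work \cite{K1}. The measures whose barycenters we take are those of Eldan's stochastic localization \cite{El} at a fixed time.

\begin{lemma}\label{lem:depth}
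For every $\eps>0$ there is $\eta>0$ such that, if $\mu$ is log-concave on $\R^d$ and $1/\eta\ls p\ls\eta d$, then
$$\vrad(T_p(\mu))\gr(1-\eps)\sqrt{2p}\,(\det\Cov(\mu))^{\frac1{2d}}.$$
\end{lemma}

\begin{proof}
We may assume that $\mu$ is isotropic. Let $t=2(1-\eps)p/d$ and $W=\sqrt tX+G$, where $X\sim\mu$ is independent of $G$. Let $f_W$ be the density of $W$. The conditional law $\mu_v$ of $X$ given $W=v$ is log-concave, and its density with respect to $\mu$ is $e^{i(x,v)}:=\gamma_d(v-\sqrt tx)/f_W(v)$. We have
$$i(X,W)=\tfrac t2|X|^2+\sqrt t\,\langle X,G\rangle+\log\frac{\gamma_d(W)}{f_W(W)}.$$
The first term has mean $(1-\eps)p$ and variance at most $Cp^2/d$. The second has mean $0$ and variance at most $2p$. The exponential of the third has mean $1$. Since $d\gr\eta^{-2}$, for small $\eta$ we get $\Prob(i(X,W)>p-2)\ls1/100$. Also $\E D(\mu_W\|\mu)=\E\,i(X,W)\ls p$. By Markov's inequality, $\Prob(W\in S)\gr4/5$, where
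$$S=\big\{v:\ \mu_v(\{i(\cdot,v)>p-2\})\ls\tfrac1{10}\ \text{ and }\ D(\mu_v\|\mu)\ls10p\big\}.$$
Some translate of $S$ then has Gaussian measure at least $4/5$, so $\vrad(S)\gr(1-\eps)\sqrt d$.

Let $b(v)$ be the barycenter of $\mu_v$. If $v\in S$, then by Gr\"unbaum's lemma a half-space containing $b(v)$ has $\mu$-measure at least $(\frac1e-\frac1{10})e^{2-p}\gr e^{-p}$. Thus $b(S)\subseteq T_p(\mu)$. The derivative of $b$ is the positive definite matrix $\sqrt t\Cov(\mu_v)$, so $b$ is injective. By Lemma~\ref{lem:cov}(b), its Jacobian on $S$ is at least $((1-\eps)\sqrt t)^d$. Hence $\vrad(T_p(\mu))\gr(1-\eps)^3\sqrt{2p}$, and we replace $\eps$ by $\eps/3$.
\end{proof}

The \textit{illumination bodies} of a convex body $L$ in $\R^d$ were introduced by Werner \cite{We}. We parametrize them as
$$L^{[p]}:=\{x:\vol_d(\conv(L\cup\{x\}))\ls(1+e^{-p})\vol_d(L)\}.$$
If $S_L$ is the surface area measure of $L$, then
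\begin{equation}\label{eq:ill}
\vol_d(\conv(L\cup\{x\}))-\vol_d(L)=\frac1d\int_{S^{d-1}}(\langle x,\theta\rangle-h_L(\theta))_+\,dS_L(\theta).
\end{equation}
For a polytope this is the sum of the pyramids over the facets visible from $x$, and the general case follows by approximation. In particular $L^{[p]}$ is a convex body. The next two lemmas show that it is small when $L$ has small volume.

\begin{lemma}\label{lem:ill-measure}
For every $\eps>0$ there is $\eta>0$ such that the following holds. If $\mu$ is isotropic and log-concave on $\R^d$, $1/\eta\ls p\ls\eta d$ and $\vrad(L)\ls(1-\eps)\sqrt{2p}$, then $\mu(L^{[p]})\ls e^{-\eta d}$.
\end{lemma}

\begin{proof}
Suppose not, and let $\mu'$ be $\mu$ conditioned on $L^{[p]}$. It is log-concave and $D(\mu'\|\mu)\ls\eta d$. Put $p'=(1-\eps/4)p$ and $T=T_{p'}(\mu')$. For small $\eta$, Lemmas~\ref{lem:cov}(b) and~\ref{lem:depth} give $\vrad(T)\gr(1-3\eps/4)\sqrt{2p}$.

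Each half-space $\{\langle\cdot,\theta\rangle\gr h_T(\theta)\}$ meets $T$, so
$$e^{-p'}(h_T(\theta)-h_L(\theta))\ls\int(\langle x,\theta\rangle-h_L(\theta))_+\,d\mu'(x).$$
Integrating against $S_L$ and using \eqref{eq:ill}, we get $\frac1d\int h_T\,dS_L\ls(1+e^{p'-p})\vol_d(L)$. Minkowski's first inequality now gives $\vrad(T)\ls(1+e^{-\eps p/4})\vrad(L)$. This is a contradiction when $p$ is large.
\end{proof}

\begin{lemma}\label{lem:ill-volume}
If $p\gr p_0(\eps)$, then for every $d$ and every convex body $L$ in $\R^d$,
$$\vrad(L)\gr(1-\eps)\sqrt{1-e^{-2p/d}}\;\vrad(L^{[p]}).$$
\end{lemma}

\begin{proof}
We reduce to the ball by the standard shadow system argument. Fix a unit vector $\theta$. Let $L_t$, $|t|\ls1$, be obtained by moving the chords of $L$ parallel to $\theta$ at constant speeds, so that $L_1=L$ and $L_{-1}$ is its reflection in $\theta^\perp$. Then $L_0$ is the Steiner symmetral of $L$. For $x\perp\theta$, the function $(t,s)\mapsto\vol_d(\conv(L_t\cup\{x+s\theta\}))$ is even, and it is convex by the theorem of Rogers and Shephard \cite{RS}. So, if $J$ is the chord of $L^{[p]}$ over $x$, the chord of $L_0^{[p]}$ over $x$ contains a translate of $\frac12(J-J)$. Hence $\vol_d(L^{[p]})\ls\vol_d(L_0^{[p]})$. Take a sequence of symmetrizations converging to a ball. The illumination bodies stay bounded and their limit points lie in the illumination body of that ball. Thus it is enough to consider $L=B_2^d$.

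In this case $L^{[p]}=RB_2^d$, where $\int(R\theta_1-1)_+d\sigma(\theta)=e^{-p}$. Put $b^2=1-e^{-2(1-\eps)p/d}$, so that $(1-\eps)(1-e^{-2p/d})\ls b^2\ls2p/d$. If $R\gr(1+\eps)/b$, then
$$e^{-p}\gr\frac\eps b\int_{\{\theta_1\gr b\}}\theta_1\,d\sigma=\frac\eps b\,\frac{\omega_{d-1}}{d\omega_d}(1-b^2)^{\frac{d-1}2}\gr\frac{c\eps}{\sqrt p}\,e^{-(1-\eps)p},$$
which is false for large $p$. So $1/R\gr(1-\eps)^2\sqrt{1-e^{-2p/d}}$, and we replace $\eps$ by $\eps/2$.
\end{proof}

These estimates yield small ball probabilities for the volume of a random hull.

\begin{lemma}\label{lem:growth}
Let $z_1,\ldots,z_M$ be independent points with law $\mu$ on $\R^d$, and let $L_i=\conv(c_0B_2^d\cup\{z_1,\ldots,z_i\})$. Suppose that $\mu(L^{[p]})\ls\beta$ for every convex body $L$ with $\vrad(L)\ls r$, where $p>0$, and that
\begin{equation}\label{eq:budget}
4de^p\log(r/c_0)\ls(1-\beta)M.
\end{equation}
Then $\Prob(\vrad(L_M)\ls r)\ls\min\{(4\beta)^{M/2},e^{-(1-\beta)M/8}\}$.
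\end{lemma}

\begin{proof}
Call step $i$ a success if $z_i\notin L_{i-1}^{[p]}$ or $\vrad(L_{i-1})>r$. Given the past, this has probability at least $1-\beta$. So the number of successes stochastically dominates a binomial variable with parameters $M$ and $1-\beta$. On the event $\vrad(L_M)\ls r$, each success multiplies the volume by at least $1+e^{-p}\gr\exp(e^{-p}/2)$. There are then at most $2de^p\log(r/c_0)\ls(1-\beta)M/2$ successes. This has probability at most $2^M\beta^{M/2}$ by the union bound, and at most $e^{-(1-\beta)M/8}$ by Chernoff's inequality.
\end{proof}

\section{Marginals of small dimension}\label{sec:marg}

A marginal $\lambda_F$ may have much lighter tails than $\gamma_k$, as the coordinate marginals of a cube show. We prove that the loss is described by a scaling factor $\tau(F)$ whose mean of order $-kn$ is close to $1$. Call a Borel function $\tau:G_{n,k}\to(0,1]$ an \textit{$\eps$-weight} if $\int\tau^{-kn}d\nu_{n,k}\ls(1+\eps)^{kn}$.

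\begin{theorem}\label{th:marg}
Let $0<\eps<1$, $1\ls u\ls U$ and $k_0(\eps,U)\ls k\ls\log^2n$.
\begin{itemize}
\item[\rm(a)] There is an $\eps$-weight $\tau$ such that $\lambda_F(F\setminus Q)\gr e^{-I(u)-\eps k}$ for every $F\in G_{n,k}$ and every convex body $Q\subset F$ with $\vrad(Q)\ls\tau(F)\sqrt{uk}$.
\item[\rm(b)] There is an $\eps$-weight $\tau$ such that $\lambda_F(Q)\ls e^{-c\eps^2k}$ for every $F\in G_{n,k}$ and every convex body $Q\subset F$ with $\vrad(Q)\ls\tau(F)\sqrt k$.
\end{itemize}
\end{theorem}

We need two lemmas. The first is an iteration of the Blaschke--Santal\'o inequality. For $E,F\in G_{n,k}$, let $[E,F]\in[0,1]$ be the absolute value of the determinant of $P_F:E\to F$.

\begin{lemma}\label{lem:santalo}
Let $0<s\ls n-k+1$, and let $f_1,f_2\gr0$ be bounded Borel functions on $G_{n,k}$ with $f_1(E)f_2(F)[E,F]^s\ls1$ for all $E,F$. Then $\int f_1\,d\nu_{n,k}\int f_2\,d\nu_{n,k}\ls1$.
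\end{lemma}

\begin{proof}
We use induction on $k$; the case $k=0$ is trivial. For $E'\in G_{n,k-1}$, let $\tilde f_i(E')$ be the average of $f_i(E'+\R x)$ over the unit vectors $x\perp E'$. The functions $\tilde f_i$ and $f_i$ have the same mean. So it suffices to show that $\tilde f_1(E')\tilde f_2(F')[E',F']^s\ls1$ whenever $[E',F']>0$.

Let $\Pi:E'^\perp\to F'^\perp$ be the projection along $E'$. Since $\Pi x-x\in E'$ is orthogonal to $x$, we have $|\Pi x|\gr|x|$, and so $|\det\Pi|\gr1$. For unit vectors $x\perp E'$ and $z\perp F'$,
$$[E'+\R x,F'+\R z]=[E',F']\,|\langle\Pi x,z\rangle|.$$
Indeed, replacing $x$ by $\Pi x$ in the matrix of inner products of the two bases preserves the determinant and makes the matrix block triangular.

Let $S_1\subset E'^\perp$ and $S_2\subset F'^\perp$ be the symmetric star-shaped sets with radial functions $f_1(E'+\R x)^{1/s}$ and $f_2(F'+\R z)^{1/s}$. By hypothesis, $[E',F']S_2\subseteq(\Pi S_1)^\circ$. The Blaschke--Santal\'o inequality gives $[E',F']\vrad(S_1)\vrad(S_2)\ls1$. The ambient dimension is $n-k+1\gr s$, so polar integration and H\"older's inequality give $\vrad(S_1)^s\gr\tilde f_1(E')$ and $\vrad(S_2)^s\gr\tilde f_2(F')$.
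\end{proof}

The second lemma is a large deviation version of a phenomenon found by Hall and Li \cite{HL}: the conditional mean of a high-dimensional vector, given a typical projection, is almost linear. Like them, we compute with two independent copies.

\begin{lemma}\label{lem:HL}
Let $X\sim\lambda$ and $\hat X=X/|X|$. Let $n$ be large and $k\ls\log^2n$. Let $\varphi\gamma_k$ be a probability measure on $\R^k$ with barycenter $z$ and with $\varphi\ls e^{k^2}$. Then
$$\E_H\Big|\E_X[\varphi(H\hat X)X]-\frac{H^Tz}{\sqrt n}\Big|^2\ls Cn^{-1/6}.$$
\end{lemma}

\begin{proof}
Let $\varphi=\sum_j\varphi_j$ be the Hermite expansion in $L^2(\gamma_k)$, so that $\varphi_0=1$ and $\varphi_1=\langle z,\cdot\rangle$. Put $m=k^2$. By Nelson's hypercontractivity theorem \cite{Ne},
\begin{equation}\label{eq:nelson}
\sum_jm^{-j}\|\varphi_j\|_2^2\ls\|\varphi\|_{1+1/m}^2\ls e^2.
\end{equation}
In particular $|z|\ls ek$. Since $\E X=0$,
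$$\E_X[\varphi(H\hat X)X]=JH^Tz+R,\qquad J=\E[X\otimes\hat X],\quad R=\E_X[(\varphi-\varphi_0-\varphi_1)(H\hat X)X].$$
For a unit vector $\theta$ we have $\E\langle X,\theta\rangle^2\big|\sqrt n/|X|-1\big|\ls C/\sqrt n$. On $\{|X|\gr\sqrt n/2\}$ this follows from the Cauchy--Schwarz inequality and Theorem~\ref{th:known}(b). The complement has probability at most $Ce^{-cn^{1/4}}$, and there the integrand is at most $n$. Thus $\|J-n^{-1/2}{\rm Id}\|_{\rm op}\ls C/n$, and $\E_H|JH^Tz-H^Tz/\sqrt n|^2\ls Ck^2/n$.

Let $X'$ be an independent copy of $X$ and $t=\langle\hat X,\hat X'\rangle$. Given $X$ and $X'$, the vectors $H\hat X$ and $H\hat X'$ are standard Gaussian with correlation $t$. Hence
$$\E_H|R|^2=\E\Big[\langle X,X'\rangle\sum_{j\gr2}t^j\|\varphi_j\|_2^2\Big].$$
Consider the event that $|X|,|X'|\in[\sqrt n/2,2\sqrt n]$ and $|\langle X,X'\rangle|\ls n^{3/5}$. On it, $|t|\ls4n^{-2/5}\ls1/m$, so by \eqref{eq:nelson} the sum is at most $e^2m^2t^2$ in absolute value. This event contributes at most $Cm^2n^{-1/5}$. Its complement has probability at most $Ce^{-cn^{1/10}}$, by Theorem~\ref{th:known}(b) and Borell's lemma. The sum is always bounded by $\|\varphi\|_2^2\ls e^m$, and $\E\langle X,X'\rangle^2=n$. So the complement contributes at most $C\sqrt n\,e^{m-c'n^{1/10}}$. Since $m\ls\log^4n$, the lemma follows.
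\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:marg}]
Both $k$ and $n$ are large in terms of $\eps$ and $U$.

(a) Let $r=\sqrt{uk}$, and let $\E_z$ denote the average over $z\in rB_2^k$. Let $\varphi_z$ be the density, with respect to $\gamma_k$, of the uniform measure on $z+B_2^k$. By Stirling's formula, $\varphi_z\ls e^{k^2}$ and
\begin{equation}\label{eq:mixture}
\bar\varphi:=\E_z\varphi_z\ls\frac{(2\pi)^{k/2}e^{(r+1)^2/2}}{\omega_kr^k}\ls C\sqrt k\,e^{r+I(u)}\ls e^{I(u)+\eps k/3}.
\end{equation}
Put $b_z=\E_X[\varphi_z(H\hat X)X]$. Since $\E_H\E_X\bar\varphi(H\hat X)=1$, the first of the conditions
\begin{equation}\label{eq:goodH}
\E_X\bar\varphi(H\hat X)\ls1+\eps,\qquad\E_z|b_z-H^Tz/\sqrt n|\ls\eps,\qquad s_{\min}(H)\gr(1-\eps)\sqrt n
\end{equation}
holds with probability at least $\eps/2$. The other two hold with probability tending to $1$, by Lemma~\ref{lem:HL} and \eqref{eq:smin}. Choose a compact set of matrices satisfying \eqref{eq:goodH}, of Gaussian measure at least $\eps/4$. Their row spaces form a compact set $\mathcal G\subset G_{n,k}$ with $\nu_{n,k}(\mathcal G)\gr\eps/4$.

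Now let $F$ be arbitrary, and let $Q\subset F$ be a convex body with $\lambda_F(F\setminus Q)\ls e^{-s}$, where $s=I(u)+\eps k\ls Uk$. We bound $\vrad(Q)$ from below. For each unit vector $\theta\in F$, the half-space $\{\langle\cdot,\theta\rangle\gr\frac1{10}\}$ has $\lambda_F$-measure at least $\frac1e-\frac1{10}$, so it meets $Q$. Thus $Q$ contains the centered ball of radius $\frac1{10}$ in $F$. Let $f(x)$ be the Minkowski functional of $Q$ at $P_Fx$. Then $f$ is sublinear and $f(x)\ls10|P_Fx|$. By H\"older's inequality with exponent $s$ and Borell's lemma,
$$\E\big[f(X)\mathbf 1_{\{P_FX\notin Q\}}\big]\ls Cs\sqrt k\,e^{-s}\ls e^{-I(u)-2\eps k/3}.$$
Let $H$ satisfy \eqref{eq:goodH} and have row space $E$. Jensen's inequality and \eqref{eq:mixture} give
$$\E_zf(H^Tz/\sqrt n)\ls10\eps+\E_zf(b_z)\ls10\eps+\E_X[\bar\varphi(H\hat X)f(X)]\ls1+11\eps+e^{-\eps k/3}.$$
Assume $[E,F]>0$. The function $z\mapsto f(H^Tz/\sqrt n)$ is the Minkowski functional of the preimage $Q'\subset\R^k$ of $Q$ under $P_FH^T/\sqrt n$. By the last display its spherical mean is at most $(1+12\eps)\frac{k+1}{kr}$. Polar integration and Jensen's inequality give $\vrad(Q')\gr(1-13\eps)r$. The map $P_FH^T/\sqrt n$ multiplies volumes by at least $(1-\eps)^k[E,F]$, so
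$$\vrad(Q)\gr(1-14\eps)\,r\,[E,F]^{1/k}.$$
Moreover, $\lambda_F(Q)\gr1/2$ and Theorem~\ref{th:known}(a) give $\vrad(Q)\gr c_Ur$, where $c_U=c/\sqrt U\ls1$. Hence $\vrad(Q)>\tau(F)r$, where
$$\tau=(1-15\eps)\tau_1,\qquad\tau_1(F)=\max\Big\{c_U,\ \max_{E\in\mathcal G}[E,F]^{1/k}\Big\}.$$
Apply Lemma~\ref{lem:santalo} with exponent $n-k+1$ to $f_1=\mathbf 1_{\mathcal G}$ and $f_2=\tau_1^{-k(n-k+1)}$. We obtain
$$\int\tau_1^{-kn}d\nu_{n,k}\ls c_U^{-k^2}\int f_2\,d\nu_{n,k}\ls\frac4\eps\,c_U^{-k^2}\ls(1+\eps)^{kn}.$$
So $\tau$ is a $C\eps$-weight. Running the argument with $\eps/C$ in place of $\eps$ proves (a).

(b) Let $\delta=\eps/10$, and let $\tau$ be given by (a) for $u=1$, with $\delta^2/20$ in place of $\eps$. Let $f_F$ be the upper semicontinuous density of $\lambda_F$, and let $h$ be its entropy. The convex body $Q_0=\{f_F\gr e^{-h-\delta k}\}$ has volume at most $e^{h+\delta k}$. By Theorem~\ref{th:known}(d), $\lambda_F(F\setminus Q_0)<e^{-\delta^2k/20}$, so $\vrad(Q_0)>\tau(F)\sqrt k$. If $\vrad(Q)\ls e^{-3\delta}\tau(F)\sqrt k$, then $\vol_k(Q)\ls e^{h-2\delta k}$. Using Theorem~\ref{th:known}(d) again,
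$$\lambda_F(Q)\ls e^{-h+\delta k}\vol_k(Q)+3e^{-\delta^2k/16}\ls e^{-\delta^2k/20}.$$
Finally, $e^{-3\delta}\tau$ is an $\eps$-weight.
\end{proof}

\section{Random convex hulls: the lower bound}\label{sec:lower}

In this section and the next we assume \eqref{eq:range}, with $A$ sufficiently large in terms of $\eps$. Then $n$ and $q=\log(N/n)$ are as large as we wish.

\begin{theorem}\label{th:lower}
With probability at least $1-N^{-3}$, we have $\Psi_k(K_N)\gr(1-C\eps)\rho_k$ for all $1\ls k\ls n$.
\end{theorem}

\begin{proof}
\textit{Step 1: reductions.} If $\log N>\log^{3/2}n$, then $2q\gr(1-\eps)2\log N\gr(1-\eps)\rho_k^2$. If $k<\eps^2q$, then $y\gr\eps^{-2}$, and $1+\log y\ls2\sqrt y$ gives $2q\gr(1-2\eps)ky\gr(1-2\eps)\rho_k^2$. In both situations the claim for $k$ follows from the claim for $n$, by \eqref{eq:Psi}. So we assume that
$$\text{either}\quad k=n,\qquad\text{or}\quad\log N\ls\log^{3/2}n\ \text{ and }\ k\gr\eps^2q.$$
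In both cases $k$ is large, and $y\ls U$ for some $U=U(\eps)$.

Let $M=\lceil N/2\rceil$. By ({\bf P1}) with $p=2$, the absolute convex hull of the first $N-M$ points contains $c_0B_2^n$ with probability at least $1-e^{-c\sqrt N}$. We fix such points. Until the last step, probabilities refer to the remaining $M$ points. For $F\in G_{n,k}$ put $V_F=\vrad(P_FK_N)$. Lemma~\ref{lem:growth}, with $\mu=\lambda_F$, bounds the lower tail of $V_F$.

Put $p_k=(1-\eps)q_k$. Since $ke^{p_k}=Ne^{-\eps q_k}$ and $\rho_k^2\ls2q_k$, condition \eqref{eq:budget} holds whenever $p=p_k$, $r\ls\rho_k$ and $\beta\ls1/2$. By concavity, $k(1-e^{-2p_k/k})\gr(1-\eps)g(1)$. So Lemma~\ref{lem:ill-volume} gives
\begin{equation}\label{eq:pk}
\vrad(L^{[p_k]})\ls(1-\eps)^{-2}\sqrt{k/g(1)}\,\vrad(L)
\end{equation}
for every convex body $L\subset F$.

\smallskip
\textit{Step 2: from probabilities to negative moments.} Let $v_0=c_1\sqrt{g(1)}$, where $c_1\ls1$ is a small absolute constant. If $\vrad(L)\ls v\ls v_0$, then \eqref{eq:pk} and Theorem~\ref{th:known}(a) give $\lambda_F(L^{[p_k]})\ls\frac14(v/v_0)^k$. By Lemma~\ref{lem:growth},
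$$\Prob(V_F\ls v)\ls(v/v_0)^{kM/2}\ls(v/v_0)^{4kn},\qquad0<v\ls v_0.$$
Hence $\E V_F^{-2kn}\ls2v_0^{-2kn}$. By the Cauchy--Schwarz inequality, for every $r>0$,
$$\E V_F^{-kn}\ls r^{-kn}+\sqrt2\,v_0^{-kn}\,\Prob(V_F\ls r)^{1/2}.$$
By \eqref{eq:rho-bounds}, $\rho_k\ls\sqrt Uv_0/c_1$. So there is $B=B(\eps)$ such that
\begin{equation}\label{eq:moment}
r\ls\rho_k\ \text{ and }\ \Prob(V_F\ls r)\ls e^{-Bkn}\quad\Longrightarrow\quad\E V_F^{-kn}\ls2r^{-kn}.
\end{equation}

\smallskip
\textit{Step 3: the main estimate.} We show that there is an $\eps$-weight $\tau$ such that, for every $F$,
\begin{equation}\label{eq:main-est}
\Prob(V_F\ls r_F)\ls e^{-Bkn},\qquad\text{where }r_F=(1-\eps)^4\tau(F)\rho_k.
\end{equation}

\textit{Case 1: $k\gr\log^2n$.} Here $p_k$ is large, and $p_k/k$ is at most $1/(A\log n)$ or $(\log n)^{-1/2}$. Take $\tau=1$, so that $r_F\ls(1-\eps)\sqrt{2p_k}$. By Lemma~\ref{lem:ill-measure}, we may apply Lemma~\ref{lem:growth} with $p=p_k$ and $\beta=e^{-\eta k}$, where $\eta=\eta(\eps)$. The probability in \eqref{eq:main-est} is at most $(4e^{-\eta k})^{M/2}\ls e^{-\eta kN/8}\ls e^{-Bkn}$.

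\textit{Case 2: $q/\eps^2\ls k<\log^2n$.} Here $y-1-\log y\ls2\eps^2$, so $y\ls1+3\eps$ and $\rho_k\ls(1-\eps)^{-2}\sqrt{g(1)}$. Take $\tau$ from Theorem~\ref{th:marg}(b). If $\vrad(L)\ls r_F$, then $\vrad(L^{[p_k]})\ls\tau(F)\sqrt k$ by \eqref{eq:pk}. Hence $\lambda_F(L^{[p_k]})\ls e^{-c\eps^2k}$, and we conclude as in Case~1.

\textit{Case 3: $\eps^2q\ls k<\min\{q/\eps^2,\log^2n\}$.} Choose $u_0\in[1,y]$ with $g(u_0)=\rho_k^2$, and put
$$u=1+(1-\eps)(u_0-1),\qquad p=(1-\eps)(q_k-I(u_0)).$$
Since $I(u_0)\ls q$, the number $p\gr(1-\eps)\log(n/k)$ is large. The convexity of $I$ and the concavity of $1-e^{-x}$ give
$$I(u)\ls(1-\eps)I(u_0),\qquad ku(1-e^{-2p/k})\gr(1-\eps)^2\rho_k^2.$$
Take $\tau$ from Theorem~\ref{th:marg}(a), with $\eps^4$ in place of $\eps$. If $\vrad(L)\ls r_F$, then $\vrad(L^{[p]})\ls\tau(F)\sqrt{uk}$ by Lemma~\ref{lem:ill-volume}. Since $\eps^4k\ls\eps^2q$, it follows that $\lambda_F(L^{[p]})\ls\beta$, where
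$$1-\beta=\exp\big(-(1-\eps)I(u_0)-\eps^2q\big).$$
Now $(1-\beta)N/(ke^p)=e^{\eps q_k-\eps^2q}\gr e^{\eps q/2}$ and $(1-\beta)N/n\gr e^{\eps q/2}$. On the other hand, $k$ and $\rho_k^2$ are at most $Uq/\eps^2$. So \eqref{eq:budget} holds for large $q$, and Lemma~\ref{lem:growth} gives
$$\Prob(V_F\ls r_F)\ls\exp\big(-ne^{\eps q/2}/16\big)\ls e^{-Bkn}.$$

\smallskip
\textit{Step 4: conclusion.} By \eqref{eq:moment}, \eqref{eq:main-est} and Fubini's theorem,
$$\E\,\Psi_k(K_N)^{-kn}\ls2\int_{G_{n,k}} r_F^{-kn}\,d\nu_{n,k}(F)\ls2\big((1-\eps)^6\rho_k\big)^{-kn}.$$
Markov's inequality gives $\Prob(\Psi_k(K_N)\ls(1-\eps)^7\rho_k)\ls2e^{-\eps kn}$. Summing over $k$ and removing the conditioning, the total exceptional probability is at most $4e^{-\eps n}+e^{-c\sqrt N}\ls N^{-3}$.
\end{proof}

\section{Random convex hulls: the upper bound}\label{sec:upper}

For moderate $N$ the upper bound is deterministic.

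\begin{lemma}\label{lem:upper-det}
If $\log N\ls\log^{3/2}n$ and $|x_i|\ls(1+\eps)\sqrt n$ for all $i$, then $\Psi_k(K_N)\ls(1+C\eps)\rho_k$ for all $1\ls k\ls n$.
\end{lemma}

\begin{proof}
Write $a=1+\eps$.

\textit{Case 1: $k\gr\log^2n$.} We keep track of the constant in Gluskin's argument \cite{Gl}. For fixed $x$, the inequality $|P_Fx|\ls a\sqrt{k/n}\,|x|$ fails on a set of $F$ of measure at most $e^{-c\eps^2k}$. So $\max_i|P_Fx_i|\ls a^2\sqrt k$ on a set of measure at least $1/2$. For such $F$ and $t=a^2\sqrt{2akq_k}$, the correlation inequality for slabs gives
$$\gamma_k\big(t(P_FK_N)^\circ\big)\gr(1-e^{-aq_k})^N\gr\exp(-2ke^{-\eps q_k})\gr e^{-I(1-\eps)}.$$
Hence $t(P_FK_N)^\circ$ has volume radius at least $\sqrt{(1-\eps)k}$. By the Blaschke--Santal\'o inequality, $\vrad(P_FK_N)\ls(1+C\eps)\sqrt{2q_k}$. Restricting the integral in $\Psi_k$ to these $F$ costs a factor $2^{1/(kn)}$, and \eqref{eq:rho-large} finishes this case.

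\textit{Case 2: $k<\log^2n$.} We may assume that all $x_i\ne0$. Put $\xi_i=Hx_i/|x_i|$; each $\xi_i$ is a standard Gaussian vector in $\R^k$. Let
$$r^2=aky,\qquad t^2=a^3\rho_k^2,\qquad\Omega=\{H:\ |\xi_i|\ls r\text{ for all }i\}.$$
Note that $I(au)\gr aI(u)$ for $u\gr1$. The sets $\{H:|\xi_i|\ls s\}$ are symmetric and convex. So the correlation inequality gives
\begin{equation}\label{eq:Omega}
\Prob(\Omega)\gr(1-e^{-aq})^N\gr\exp(-2ne^{-\eps q}),\qquad\Prob(|\xi_i|>s\mid\Omega)\ls\Prob(|G|>s).
\end{equation}
Let $P=\conv\{\pm\xi_i\}$. We claim that
\begin{equation}\label{eq:cond-width}
\E[w(P)\mid\Omega]\ls at.
\end{equation}
If $k<1+1/\eps$, then $\rho_k^2\gr g(y)=ky(1-(k/n)^{2/k})\gr ky/a$. So $t\gr r$ and the claim is clear.

Assume now that $k\gr1+1/\eps$, that is, $a(k-1)\gr k$. Let $\psi(s)=(1-t^2/\min\{s,r\}^2)_+^{(k-1)/2}$. This function is continuous and nondecreasing. The cap estimate $\sigma(|\theta_1|>b)\ls(1-b^2)_+^{(k-1)/2}$ shows that on $\Omega$
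$$w(P)\ls t+r\sum_{i=1}^N\sigma(\{\theta:|\langle\xi_i,\theta\rangle|>t\})\ls t+r\sum_{i=1}^N\psi(|\xi_i|).$$
Let $s^2=aku$ with $1\ls u\ls y$. Since $\rho_k^2\gr g(u)$, Bernoulli's inequality gives
$$1-\frac{t^2}{s^2}\ls1-a^2\,\frac{g(u)}{ku}\ls\Big(1-\frac{g(u)}{ku}\Big)^{a^2}=e^{-2a^2(q_k-I(u))/k}.$$
So $\psi(s)\ls e^{-a(q_k-I(u))}$, while $\Prob(|G|\gr s)\ls e^{-aI(u)}$. Therefore
$$\psi(s)\,\Prob(|G|\gr s)\ls m:=(k/N)^a.$$
This extends to all $s>0$, because $\psi\ls m$ on $(0,\sqrt{ak}]$ and $\psi$ is constant on $[r,\infty)$. Thus $\Prob(\psi(|G|)\gr v)\ls m/v$ for all $v>0$, and $\E\psi(|G|)\ls m\log(e/m)$. By \eqref{eq:Omega},
$$\E[w(P)\mid\Omega]\ls t+rNm\log(e/m)\ls t+N^{-\eps}(\log n)^C\ls at,$$
which proves \eqref{eq:cond-width}.

By Markov's inequality, $\Prob(w(P)\ls a^2t)\gr\frac\eps2\Prob(\Omega)\gr2e^{-\eps^2n/8}$. By \eqref{eq:smin}, with probability at least $e^{-\eps^2n/8}$ we have both $w(P)\ls a^2t$ and $s_{\min}(H)\gr(1-\eps)\sqrt n$. For the row space $F$ of such an $H$, Urysohn's inequality gives
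$$(1-\eps)\sqrt n\,\vrad(P_FK_N)\ls\vrad(HK_N)\ls a\sqrt n\,w(P)\ls a^3\sqrt n\,t.$$
Hence $\Psi_k(K_N)\ls e^{\eps^2/(8k)}a^3t/(1-\eps)\ls(1+C\eps)\rho_k$.
\end{proof}

For larger $N$ all the $\rho_k$ are close to $\sqrt{2\log N}$, and it suffices to bound the mean width. Once $\log N$ exceeds $\sqrt n$, some $x_i$ may be much longer than $\sqrt n$, so we need an auxiliary estimate. Its proof uses the heat flow, as does Bizeul's proof of Theorem~\ref{th:known}(f), and his theorem controls the error term.

\begin{lemma}\label{lem:laplace}
Let $\mu$ be even, isotropic and log-concave on $\R^n$, and let $\Lambda(\xi)=\log\int e^{\langle x,\xi\rangle}d\mu(x)$. For $p\gr2$ consider the norm $h(\xi)=\inf_{t>0}(p+\Lambda(t\xi))/t$. Then
$$\E h(G)\ls(1+\eps)\sqrt{2pn}+C\eps^{-4}p\sqrt{\log n}.$$
\end{lemma}

\begin{proof}
We first show that, for every symmetric matrix $0\preceq T\preceq{\rm Id}$,
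\begin{equation}\label{eq:trace}
\E h(TG)\ls C(p+\tr T)\sqrt{\log n}.
\end{equation}
Such a $T$ is the average of its spectral projections $\mathbf 1_{(t,1]}(T)$, $0<t<1$. So we may assume $T=P_F$, with $\dim F=d\gr1$. Let $X\sim\mu$. Expanding the exponential and using Borell's lemma, we see that $\Lambda(\xi)\ls p$ if $\|\langle X,\xi\rangle\|_p\ls cp$. Hence
$$h(\xi)\ls C\|\langle X,\xi\rangle\|_p\ls C'(1+p/d)\|\langle X,\xi\rangle\|_d.$$
Let $f$ be the density of $P_FX$, and consider Ball's convex bodies $B_s=\{x\in F:s\int_0^\infty f(tx)t^{s-1}dt\gr f(0)\}$. They satisfy $B_s\subseteq B_{s'}\subseteq\frac{s'}sB_s$ for $s\ls s'$, and
$$f(0)\int_{B_{d+s}}|\langle x,\xi\rangle|^sdx=\E|\langle X,\xi\rangle|^s,\qquad\xi\in F,\ s\gr0;$$
see \cite[Section 2.5]{BGVV}. Taking $s=0,2,d$, we find that the uniform measure on $B_{d+2}$ has covariance $\alpha\,{\rm Id}$ with $\alpha\ls1$, and that $\|\langle X,\xi\rangle\|_d\ls4h_{B_{d+2}}(\xi)$ on $F$. Theorem~\ref{th:known}(f) now gives \eqref{eq:trace}.

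For $\delta>0$ consider the Moreau envelope $\Lambda_\delta(\xi)=\min_\zeta\{\Lambda(\zeta)+|\xi-\zeta|^2/(2\delta)\}$, with minimizer $\zeta=\zeta(\xi)$. It is smooth, even and convex, and $\Lambda_\delta(0)=0$. If $\Sigma$ is the covariance matrix of $\mu_\zeta=e^{\langle\cdot,\zeta\rangle-\Lambda(\zeta)}\mu$, then
$$\xi=\zeta+\delta\nabla\Lambda_\delta(\xi),\qquad\nabla^2\Lambda_\delta(\xi)=\Sigma({\rm Id}+\delta\Sigma)^{-1}\preceq\delta^{-1}{\rm Id}.$$
Also $D(\mu\|\mu_\zeta)=\Lambda(\zeta)\ls\Lambda_\delta(\xi)$. Apply Lemma~\ref{lem:cov}(a) in coordinates in which $\mu_\zeta$ is isotropic, with $\mu$ as the perturbed measure; its covariance there is $\Sigma^{-1}$. We find that at most $C_1\eps^{-3}\Lambda_\delta(\xi)$ eigenvalues of $\Sigma$ exceed $1+\eps$. With $s=2p/n$ and $\delta=C_1\eps^{-4}s$, this gives
$$\Delta\Lambda_\delta\ls(1+\eps)n+\frac\eps s\,\Lambda_\delta.$$
The function $m(t)=\E\Lambda_\delta(\sqrt tG)$ has derivative $\frac12\E\Delta\Lambda_\delta(\sqrt tG)\gr0$. Hence $m(s)\ls(1+\eps)p+\frac\eps2m(s)$, and therefore
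$$m(s)\ls(1+2\eps)p,\qquad\E\Delta\Lambda_\delta(\sqrt sG)\ls2n.$$
Write $\sqrt sG=\zeta+R(G)$, where $R(x)=\delta\nabla\Lambda_\delta(\sqrt sx)$. Then $\E h(\zeta)\ls p+\E\Lambda(\zeta)\ls2(1+\eps)p$. The map $R$ is smooth, odd and Lipschitz. The Maurey--Pisier inequality \cite[Theorem 2.2]{Pi} gives $\E h(R(G))\ls\frac\pi2\E h(R'(G)G')$, where $R'$ is the derivative of $R$ and $G'$ is an independent copy of $G$. Applying \eqref{eq:trace} to $T=\delta\nabla^2\Lambda_\delta(\sqrt sG)$, we get
$$\E h(R(G))\ls C\sqrt s\,(p+2\delta n)\sqrt{\log n}\ls C'\sqrt s\,\eps^{-4}p\sqrt{\log n}.$$
Add the two estimates and divide by $\sqrt s$.
\end{proof}

\begin{lemma}\label{lem:width}
With probability at least $1-N^{-3}$, we have $w(K_N)\ls(1+3\eps)\sqrt{2\log N}$.
\end{lemma}

\begin{proof}
Let $P=\conv\{x_1,\ldots,x_N\}$, and let $x'_1,\ldots,x'_N$ be an independent sample. The $N^2$ vectors $(x_i-x'_j)/\sqrt2$ have a common even, isotropic, log-concave law $\mu$. Let $h$ be the norm of Lemma~\ref{lem:laplace} for this law and $p=2\log N$. Bounding a maximum of exponentials by their sum gives $\E\max_{i,j}\langle x_i-x'_j,\xi\rangle\ls\sqrt2\,h(\xi)$. Hence $2\,\E h_P(G)\ls\sqrt2\,\E h(G)$.

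We have $h_{K_N}(\xi)=\max\{h_P(\xi),h_P(-\xi)\}$. So the Gaussian Poincar\'e inequality gives $\E_Gh_{K_N}(G)\ls\E_Gh_P(G)+\max_i|x_i|$. By Theorem~\ref{th:known}(c), $\E\max_i|x_i|\ls C(\sqrt n+\log N)$. Altogether,
$$\sqrt{n-1}\;\E w(K_N)\ls\E h_{K_N}(G)\ls(1+\eps)\sqrt{2n\log N}+C\eps^{-4}\log N\sqrt{\log n}+C\sqrt n.$$
By \eqref{eq:range}, this yields $\E w(K_N)\ls(1+2\eps)\sqrt{2\log N}$.

Since $\int\max_i|\langle v_i,\theta\rangle|\,d\sigma\ls(\sum_i|v_i|^2/n)^{1/2}$ for any vectors $v_i$, the quantity $w(K_N)$ is an $n^{-1/2}$-Lipschitz function of $(x_1,\ldots,x_N)$. The Poincar\'e inequality of Theorem~\ref{th:known}(e) tensorizes and implies exponential concentration (see \cite{Le}). So $w(K_N)$ exceeds its mean by $\eps\sqrt{2\log N}$ with probability at most
$$C\exp\big(-c\eps\sqrt{n\log N/\log n}\,\big)\ls CN^{-c\eps\sqrt A}\ls N^{-3}.$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} and Corollary~\ref{cor}]
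If $\log N\ls\log^{3/2}n$, the hypothesis of Lemma~\ref{lem:upper-det} fails with probability at most $CN\exp(-c\sqrt\eps\,n^{1/4})\ls N^{-3}$, by Theorem~\ref{th:known}(b). If $\log N>\log^{3/2}n$, then $\sqrt{2\log N}\ls(1+\eps)\sqrt{2q}\ls(1+\eps)\rho_k$, and we use \eqref{eq:Psi} and Lemma~\ref{lem:width}. Together with Theorem~\ref{th:lower}, this shows that with probability at least $1-2N^{-3}$,
\begin{equation}\label{eq:final}
(1-C\eps)\rho_k\ls\Psi_k(K_N)\ls(1+C\eps)\rho_k\qquad\text{for all }1\ls k\ls n.
\end{equation}
The theorem follows from \eqref{eq:Psi} and \eqref{eq:rho-Theta}, after rescaling $\eps$.

Since $g(1)\asymp\min\{k,q_k\}$ and $ky\lesssim k+q$, the bounds \eqref{eq:rho-bounds} give $\rho_k^2\asymp q+\min\{k,\log(n/k)\}$. This is part (a) of the corollary. If $N\gr n^2$, then $\Theta_k^2\ls\log N/\log(N/n)\ls2$, which is part (b). For $N=n^2$ and $k=\lceil\log^2n\rceil$, we have $\Theta_k^2\to2$ by \eqref{eq:rho-large}, and $\Phi_{[k]}(B_2^n)\sim\sqrt{n/k}$.
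\end{proof}

\section{Vertices on the boundary, and very many vertices}\label{sec:last}

\begin{proof}[Proof of Theorem~\ref{th:cone}]
We use the same coupling as \cite[Lemma 4.1]{CS}. If $\|\cdot\|_K$ is the Minkowski functional of $K$, the points $x_i/\|x_i\|_K$ are independent and follow the cone measure. Since $\Prob(\|x_i\|_K\ls1-\eps)=(1-\eps)^n$, we have
$$K_N\subseteq M_N\subseteq(1-\eps)^{-1}K_N$$
with probability at least $1-Ne^{-\eps n}\gr1-N^{-3}$. So \eqref{eq:final} holds for $M_N$, with a larger $C$, with probability at least $1-3N^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Apply Theorem~\ref{th:main} with $\eps=1/2$ to $\lceil A(1/2)n\rceil$ random points in a ball. By \eqref{eq:rho-large}, some realization is a symmetric convex body $K$ with $\Psi_k(K)\gtrsim\sqrt{\log n}\,\vrad(K)$. This property is linearly invariant, so we may assume that the uniform measure on $K$ is isotropic. Then $\vrad(K)\gtrsim\sqrt n$, by Theorem~\ref{th:known}(a).

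Now sample $N$ points from this body, where $n^2\ls N\ls e^n$. By ({\bf P1}) and ({\bf P2}), with probability greater than $1-N^{-2}$ we have $K_N\supseteq c\,\frac{\log N}{n}K$ and $\vrad(K_N)\ls C\sqrt{\log N}$. Consequently
$$\frac{\Psi_k(K_N)}{\Psi_n(K_N)}\gtrsim\frac{\log N}{n}\cdot\frac{\sqrt{n\log n}}{\sqrt{\log N}}=\sqrt{\frac{\log N\,\log n}{n}},$$
and \eqref{eq:Psi} completes the proof.
\end{proof}

\footnotesize
\medskip
\noindent{\bf Keywords:} affine quermassintegrals, random polytopes, log-concave measures, illumination bodies, large deviations.

\noindent{\bf 2020 MSC:} Primary 52A23; Secondary 52A22, 52A40, 60D05.

\end{document}
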